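# Perfectly robust sensor placement: A curvature obstruction

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Sensor placement, Riccati equation, sensitivities, boundary layers, mean curvature.

**Abstract.** In the robust sensor placement problem of Hintermüller, Rautenberg, Mohammadi and Kanitsar, a network is penalized by the largest derivative $J_2$ of the Kalman–Bucy error over a ball of incompressible perturbations of the flow. We ask when this penalty can vanish. We take zero initial covariance and time-independent data that are smooth near a connected smooth piece of the Dirichlet boundary, on which the noise is not identically zero. We prove that $J_2=0$, for one network and one time horizon, forces $2\alpha\kappa+3\,\mathbf v\cdot\mathbf n$ to be constant on that piece. Here $\alpha$ is the diffusivity, $\kappa$ the sum of the principal curvatures and $\mathbf v$ the baseline flow. Consequently, a closed container with connected Dirichlet boundary and such data admits a perfectly robust network only if it is a ball. In a room with a flat inlet and a non-uniform inflow, $J_2$ is positive and continuously differentiable in the locations of Gaussian sensors.

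## 1 Introduction

Sensors that monitor temperature or a contaminant are usually positioned for a computed air flow, and the actual flow differs from the computed one. It is therefore desirable that the estimation error react weakly to changes of the flow. The ideal is a network whose error does not react at all to first order. This paper determines what that ideal requires.

The trace of the Kalman–Bucy covariance was introduced as a placement criterion for distributed systems by Bensoussan [3], and a trace class framework for it was developed by Burns and Rautenberg [4]. Hintermüller, Rautenberg, Mohammadi and Kanitsar [10] added a second functional $J_2$, the dual norm of the derivative of this criterion with respect to the flow. They proved that optimal locations exist, observed numerically that some locations are much more robust than others, and left open whether $J_2$ is differentiable. Designs that account for a distribution of flows were studied in [12, 15]. To our knowledge, it has not been asked whether $J_2$ can be zero.

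We show that there is an obstruction which does not involve the sensors. Let the initial covariance vanish, and let the data be time-independent and smooth near a connected smooth piece $\Gamma$ of the Dirichlet boundary that is reached by the noise. If $J_2=0$, then the noise intensity is constant on $\Gamma$ and

$$2\alpha\kappa+3\,\mathbf v\cdot\mathbf n=\text{const}\qquad\text{on }\Gamma. \tag{1}$$

Neither the number of sensors, nor their precision, nor the horizon appears in (1). A parabolic inflow through a flat inlet violates the condition, and this yields the differentiability of $J_2$ for Gaussian sensors. In a closed container, (1) says that the mean curvature is constant. For a container with smooth connected Dirichlet boundary, fluid at rest, uniform noise and Gaussian sensors, we find all zeros of $J_2$: the container is a ball and every sensor sits at its centre. For one sensor and short horizons, $J_2$ is not differentiable there. Our results concern the first perturbation class of [10], which consists of general incompressible fields. They do not cover the class of potential flows used in the computations of that paper.

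The closest earlier results single out the ball for scalar problems. Iyer, Novikov, Ryzhik and Zlatoš [11] proved that discs are the only simply connected planar domains in which no incompressible flow increases the maximal expected exit time. Guo and Gordon [9] obtained a result of the same kind for the thermal explosion threshold. Both characterizations concern the fluid at rest, whereas (1) applies at every baseline flow that is smooth near $\Gamma$. It appears to be new even when there are no sensors.

The idea of extracting the mean curvature from a boundary layer and then applying Alexandrov's theorem is known from the work of Magnanini and Sakaguchi [13] and Savo [14]. Their overdetermined conditions hold at all times, so that short-time asymptotics apply directly. Here the condition is integrated over one fixed horizon, and it is nonlocal and nonlinear through the Riccati equation. We recover the local information from a term $\rho^4\log\rho$, where $\rho$ is the distance to the boundary. Perturbations with vanishing moments isolate this term, as in the detection of singularities by wavelets. We then prove that the feedback from the sensors cannot alter it.

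Section 2 states the problem and the assumptions. Section 3 contains an adjoint formula for the sensitivity, the test perturbations and the resolvent expansions. Condition (1) is proved in Section 4 (Theorem 8), and its consequences for sensor placement are drawn in Section 5.

## 2 Problem Formulation

Let $\Omega\subset\mathbb R^\ell$, $\ell\in\{2,3\}$, be a bounded connected Lipschitz domain with outer normal $\mathbf n$. Its boundary is divided into a nonempty open Dirichlet part $\partial\Omega_D$ and a possibly empty Neumann part $\partial\Omega_N$. In [10] these are the openings and the walls of a room. Let $V=H^1_D(\Omega)$ be the corresponding energy space, and put

$$H(\Omega):=\{\mathbf z\in H^1(\Omega)^\ell:\ \operatorname{div}\mathbf z=0,\ \ \mathbf z\cdot\mathbf n=0\text{ on }\partial\Omega_N\}.$$

The perturbation space is $\mathbf H(\Omega):=H(\Omega)\cap L^\infty(\Omega)^\ell$, with norm $|\mathbf z|_{H^1}+|\mathbf z|_{L^\infty}$. All data are real. We write $|f|$ for the $L^2(\Omega)$ norm of a function, $\langle f,g\rangle=\int_\Omega fg$ for the *bilinear* pairing, and $(f\otimes g)\phi=\langle g,\phi\rangle f$.

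Fix $\alpha>0$ and $\mathbf v\in H(\Omega)$. Let $A(\mathbf h)=-\alpha\Delta+(\mathbf v+\mathbf h)\cdot\nabla$ be defined by its form on $V$, and let $S_{\mathbf h}(t)=e^{-tA(\mathbf h)}$. The noise covariance and the sensors are described by

$$Q=\sum_j b_j\otimes b_j,\quad \sum_j|b_j|^2<\infty,\qquad G=\sum_{i=1}^nK_i\otimes K_i .$$

Here $K_i\in L^2(\Omega)$ is the kernel of the sensor at $\hat x_i$, and $n=0$ is allowed. Any positive definite covariance of the measurement noise can be absorbed into the kernels. The error covariance $\Sigma_{\mathbf h}\in C([0,T];\mathscr I_1)$, with $\mathscr I_1$ the trace class, is the non-negative solution of

$$\Sigma_{\mathbf h}(t)=\int_0^tS_{\mathbf h}(t-s)\big(Q-\Sigma_{\mathbf h}G\Sigma_{\mathbf h}\big)(s)S_{\mathbf h}(t-s)^*\,\mathrm ds. \tag{R}$$

We omit $\mathbf h$ when it is zero. Problem $(\mathbb P)$ of [10] is to minimize a convex combination of

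$$J_1(\hat x):=\int_0^T\operatorname{Tr}\Sigma(t)\,\mathrm dt\qquad\text{and}\qquad J_2(\hat x):=\sup_{|\mathbf z|_{\mathbf H(\Omega)}\le M}L(\mathbf z),$$

where $M>0$ and $L(\mathbf z):=\frac{\mathrm d}{\mathrm d\theta}\big|_{\theta=0}\int_0^T\operatorname{Tr}\Sigma_{\theta\mathbf z}(t)\,\mathrm dt$. The numerical tests in [10] use

$$Q=1\otimes1,\qquad K_i(x)=e^{-r|x-\hat x_i|^2},\quad r>0. \tag{2}$$

**Definition 1.** *A sensor network is perfectly robust if $J_2(\hat x)=0$, that is, if $L=0$.*

We need regularity only near a part of the boundary.

**Assumption 1.** *The set $\Gamma\subset\partial\Omega_D$ is a nonempty, connected, relatively open $C^\infty$ hypersurface, and:*

(a) *Every point of $\Gamma$ has a neighbourhood in $\overline\Omega$ on which $\mathbf v$, $K_i$ and $b_j$ are $C^\infty$, with $\sum_j|b_j|^2_{C^N}<\infty$ for every $N$.*

(b) *The noise intensity $q:=\sum_jb_j^2|_\Gamma$ is not identically zero.*

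The data (2) meet the requirements on $b_j$ and $K_i$, with $q=1$. We denote by $\kappa$ the sum of the principal curvatures of $\Gamma$, with the sign that is positive when $\Omega$ is a ball.

## 3 Semigroup Setting

The form of $A$ is bounded and coercive on $V$, and its convective part is antisymmetric [10, Proposition 2]. Thus $A^*$ is obtained by reversing $\mathbf v$, and $S$ is analytic and exponentially stable, with

$$|S(t)b|_V\le Ct^{-1/2}|b|,\qquad\int_0^\infty|S(t)b|_V^2\,\mathrm dt\le C|b|^2. \tag{3}$$

We also use maximal regularity [6]: if $f\in L^2(0,\infty;L^2(\Omega))$, the solution of $\dot y+Ay=f$, $y(0)=0$, has $\dot y$ and $Ay$ in the same space, with norms bounded by a multiple of that of $f$. All of this holds for $A^*$ as well.

The differentiability of $\mathbf h\mapsto\Sigma_{\mathbf h}$ is [10, Theorem 10]. In our setting $\Sigma_{\mathbf h}$ is in fact real analytic in $(\mathbf h,G)$. Indeed, the first bound in (3) makes the Dyson series for $S_{\mathbf h}$ converge in operator norm. The linearization of (R) in $\Sigma$ is an invertible Volterra operator, so the implicit function theorem applies.

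### 3.1 Adjoint representation

Let $U(t,s)$ be the evolution family generated by $-A-\Sigma(t)G$, and let $P(s):=\int_s^TU(t,s)^*U(t,s)\,\mathrm dt$. For $b\in L^2(\Omega)$, $0\le s\le T$ and $0\le t\le T-s$, define

$$u(t):=S(t)b,\qquad e_s(t):=U(s+t,s)b,\qquad\varphi_s(t):=P(s+t)e_s(t),$$

and $a_{i,s}(t):=\langle\Sigma(s+t)K_i,\varphi_s(t)\rangle$. Then

$$\begin{aligned}\dot e_s+Ae_s&=-\Sigma(s+t)Ge_s,&e_s(0)&=b,\\-\dot\varphi_s+A^*\varphi_s&=e_s-\textstyle\sum_ia_{i,s}K_i,&\varphi_s(T-s)&=0.\end{aligned} \tag{4}$$

Under a sum over $j$, these functions are evaluated at $b=b_j$.

**Lemma 2.** *For $\mathbf z\in\mathbf H(\Omega)$,*

$$L(\mathbf z)=\int_\Omega\mathbf F\cdot\mathbf z\,\mathrm dx,\qquad\mathbf F:=-2\sum_j\int_0^T\!\!\int_0^{T-s}\varphi_s(t)\nabla u(t)\,\mathrm dt\,\mathrm ds\in L^1(\Omega)^\ell. \tag{5}$$

*Moreover, with $C$ independent of $s$, $t$ and $b$,*

$$|\Sigma(t)|_{\mathscr L(L^2,V)}\le C,\qquad|a_{i,s}|_{H^1(0,T-s)}\le C|b|,\qquad\int_0^T|e_s(T-s)|_V^2\,\mathrm ds\le C|b|^2. \tag{6}$$

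*Proof.* In weak form, (R) reads $\dot\Sigma=-A\Sigma-\Sigma(A+\Sigma G)^*+Q$. Variation of constants gives the standard mixed form (cf. [8])

$$\Sigma(t)=\int_0^tS(t-s)QU(t,s)^*\,\mathrm ds. \tag{7}$$

With (3), this proves the first bound in (6). Duhamel's formula in (4) gives $|e_s(t)|_V\le|S(t)b|_V+C|b|$, which proves the third.

Equation (R) is autonomous, so Gronwall's inequality yields $|\Sigma(t+\sigma)-\Sigma(t)|\le C|\Sigma(\sigma)|\le C\sigma$ in operator norm. By maximal regularity, $\varphi_s$ is bounded by $C|b|$ in $H^1(0,T-s;L^2(\Omega))$. The second bound follows.

Let $Z=\mathbf z\cdot\nabla$, and let $\Lambda$ be the derivative of $\Sigma_{\mathbf h}$ in direction $\mathbf z$. The domain of $A(\mathbf h)^*$ does not depend on the bounded field $\mathbf h$, so we may differentiate the weak form of (R). Solving the resulting linear equation gives

$$\Lambda(t)=-\int_0^tU(t,\sigma)\big(Z\Sigma(\sigma)+(Z\Sigma(\sigma))^*\big)U(t,\sigma)^*\,\mathrm d\sigma .$$

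Inserting (7), we obtain

$$\operatorname{Tr}\Lambda(t)=-2\sum_j\int_0^t\!\!\int_0^\sigma\langle U(t,\sigma)ZS(\sigma-s)b_j,\,U(t,s)b_j\rangle\,\mathrm ds\,\mathrm d\sigma .$$

This converges absolutely by (3). Integration in $t$ gives (5). □

### 3.2 Perturbations near the boundary

Let Assumption 1 hold. Rescaling time by $\alpha$ replaces $(T,\mathbf v,Q,G)$ by $(\alpha T,\mathbf v/\alpha,Q/\alpha,G/\alpha)$. We therefore take $\alpha=1$ up to and including Proposition 7.

Fix a small coordinate patch $\Gamma_0\Subset\Gamma$. We use the coordinates $x=\xi-\rho\,\mathbf n(\xi)$ on a collar $\mathcal C=\Gamma_0\times[0,\rho_0)$, on whose closure the data are smooth. Write $\mathrm dx=D(\xi,\rho)\,\mathrm d\xi\,\mathrm d\rho$, where $\mathrm d\xi$ is surface measure. On $\Gamma_0$ put

$$c:=-\mathbf v\cdot\mathbf n,\qquad\beta:=\kappa+c,\qquad\beta^*:=\kappa-c .$$

In the collar,

$$A=-\partial_\rho^2+(\beta+\rho\beta_1)\partial_\rho+\mathcal T, \tag{8}$$

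where $\beta_1$ is smooth and $\mathcal T$ is a second order operator with smooth coefficients that differentiates only in $\xi$. The operator $A^*$ has the same form, with $\beta^*$ in place of $\beta$.

Let $\psi$ be the eighth derivative of a nonzero, non-negative function in $C_c^\infty(1,2)$. Its moments of order at most seven vanish. On the other hand,

$$\mu_m:=\int\psi(\rho)\rho^m\log\rho\,\mathrm d\rho\ne0\qquad(m=3,4),$$

because the eighth derivative of $\rho^m\log\rho$ has a strict sign.

Let $X$ be a smooth tangent field with compact support in $\Gamma_0$, acting as a derivative in $\xi$. For small $\varepsilon>0$, define $\mathbf z_\varepsilon$ by

$$\mathbf z_\varepsilon\cdot\nabla:=D^{-1}\Big(\psi(\rho/\varepsilon)(\operatorname{div}_\Gamma X)\,\partial_\rho-\varepsilon^{-1}\psi'(\rho/\varepsilon)X\Big). \tag{9}$$

This field is smooth, divergence free and compactly supported in $\Omega$. Integration by parts gives

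$$\langle f,\mathbf z_\varepsilon\cdot\nabla g\rangle=\mathcal P_\varepsilon\{f,g\}, \tag{10}$$

where

$$\{f,g\}:=\partial_\rho f\,Xg-\partial_\rho g\,Xf,\qquad\mathcal P_\varepsilon f:=\int\!\!\int_{\operatorname{supp}X}\psi(\rho/\varepsilon)f\,\mathrm d\xi\,\mathrm d\rho .$$

### 3.3 Resolvent expansions

For $\omega\in\mathbb R$ let $p=\mathrm i\omega$ and $\delta=\min(1,|\omega|^{-1/2})$. If $\phi\in V$ and $(p+A)\phi=f_1+f_2$, then testing with $\bar\phi$ and taking real and imaginary parts gives

$$|\phi|+\delta|\phi|_V\le C\big(\delta^2|f_1|+\delta|f_2|_{V^*}\big). \tag{11}$$

We say that a family $(f_\omega)_{|\omega|\ge1}$ of smooth functions on $\mathcal C$ belongs to $\mathcal S^m$ if

$$|\partial_\rho^i\partial_\xi^\nu f_\omega|_{L^2(E)}\le C_{E,i,\nu}\,\delta^{m-i}$$

for all $i$, $\nu$ and all compact $E\subset\mathcal C$. Such sets may meet $\{\rho=0\}$. The class $\mathcal S^m_\infty$ is defined likewise with the supremum norm. The Sobolev inequality in $\xi$ and the one-dimensional interpolation inequality in $\rho$ give $\mathcal S^m_\infty\subset\mathcal S^m\subset\mathcal S_\infty^{m-1/2}$. The bracket maps $\mathcal S^m_\infty\times\mathcal S^{m'}_\infty$ into $\mathcal S_\infty^{m+m'-1}$.

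Estimating directly, or after eight integrations by parts, we find

$$|\mathcal P_\varepsilon f_\omega|\le C\varepsilon\,\delta^m\min(1,\varepsilon/\delta)^8\qquad\text{for }f\in\mathcal S^m_\infty. \tag{12}$$

For $|\omega|\le1$, resolvents of data that are smooth in the collar are uniformly smooth there, so (12) applies to their brackets with $\delta=1$. We will combine (12) with

$$\int_{\mathbb R}\delta^m\min(1,\varepsilon/\delta)^N\,\mathrm d\omega\le C\varepsilon^{m-2}\qquad(2<m<N+2). \tag{13}$$

**Lemma 3.** *Let $w_\omega$ be smooth on $\mathcal C$, vanish at $\rho=0$, and be bounded in $L^2$ on compact sets. If $(p+A)w$ or $(p+A^*)w$ belongs to $\mathcal S^m$ with $m\ge0$, then $w\in\mathcal S^{m+2}$.*

*Proof.* Fix $N$ and put $n(E)=\sum_{|\nu|\le N}|\partial_\xi^\nu w|_{L^2(E)}$. By local elliptic regularity, $n(E)$ grows at most polynomially in $|\omega|$.

Apply (11) to $\chi\partial_\xi^\nu w$, where the cutoff $\chi$ equals one near $E$ and has compact support $E'\subset\mathcal C$. By (8), the commutator $[A,\chi\partial_\xi^\nu]$ has order at most $|\nu|+1$ and contains at most one normal derivative. Its action on $w$ is therefore bounded in $V^*$ by $Cn(E')$. Hence

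$$n(E)+\delta\sum_{|\nu|\le N}|\partial_\rho\partial_\xi^\nu w|_{L^2(E)}\le C\delta^{m+2}+C\delta\,n(E').$$

Finitely many iterations over nested sets remove the last term. This proves the required bounds for $i=0,1$. Those for $i\ge2$ follow inductively by solving the equation for $\partial_\rho^2w$. The case of $A^*$ is identical. □

Let $b\in L^2(\Omega)$ be smooth on $\overline{\mathcal C}$. Put $g=b|_{\rho=0}$ and $\tilde g=g(1+\beta\rho/2)$. Let $k=\sqrt p$ with $\operatorname{Re}k>0$, so that $\bar k^2=-p$. We need the functions

$$\hat u:=(p+A)^{-1}b,\qquad w:=(p+A^*)^{-1}\overline{\hat u},$$

and their boundary layer profiles

$$\begin{aligned}\Phi&:=b-\tilde g\,e^{-k\rho},\\ \Psi&:=-b+\frac g2\Big[\Big(1+\frac{\beta\rho}2+\frac c{\bar k}\Big)e^{-\bar k\rho}+\Big(1+\frac{\beta^*\rho}2-\frac c{\bar k}\Big)e^{-k\rho}\Big].\end{aligned}$$

**Lemma 4.** *We have $\hat u-p^{-1}\Phi\in\mathcal S^4$ and $w-p^{-2}\Psi\in\mathcal S^6$. Moreover, $\hat u$ and $(p+A^*)^{-1}K_i$ belong to $\mathcal S^2_\infty$.*

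*Proof.* Both profiles lie in $\mathcal S^0_\infty$ and vanish at $\rho=0$. We compute with (8) modulo $\mathcal S^0_\infty$, a class which contains $k\rho e^{-k\rho}$. First,

$$(p+A)\Phi\equiv pb-g(\beta k-\beta k)e^{-k\rho}=pb .$$

Lemma 3 gives the first expansion. The same computation applies to $A^*$ and $K_i$, and the last assertion follows. Next,

$$(p+A^*)\Psi\equiv-pb+\frac g2\Big[2p\Big(1+\frac{\beta\rho}2+\frac c{\bar k}\Big)+(\beta-\beta^*)\bar k\Big]e^{-\bar k\rho}=-p\overline\Phi,$$

since $\beta-\beta^*=2c$ and $p/\bar k=-\bar k$. As $\overline{\hat u}+p^{-1}\overline\Phi\in\mathcal S^4$, we get $(p+A^*)(w-p^{-2}\Psi)\in\mathcal S^4$. Lemma 3 completes the proof. □

The estimates for $\hat u$ and $w$ are linear in $b$, and only finitely many are used below. Their constants are thus bounded by multiples of $|b|_*:=|b|+|b|_{C^N(\overline{\mathcal C})}$ for one fixed $N$. By Assumption 1, $\sum_j|b_j|_*^2<\infty$.

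## 4 Sensitivity Analysis

Let $y$ be the first variation of $u(t)=S(t)b$ in direction $\mathbf z_\varepsilon$:

$$\dot y+Ay=-\mathbf z_\varepsilon\cdot\nabla u\quad(t>0),\qquad y(t)=0\quad(t\le0).$$

Its Fourier transform in time is $\hat y=-(p+A)^{-1}(\mathbf z_\varepsilon\cdot\nabla\hat u)$. We first compute the effect of $\mathbf z_\varepsilon$ without sensors and on an infinite horizon. We then show that the sensors and the terminal time contribute only smaller terms.

### 4.1 Sensitivity without sensors

For a smooth function $f$ on $\Gamma_0$, define

$$\mathcal E_\varepsilon(f):=-\frac{\mu_3\varepsilon^4}{3\pi}\int_{\Gamma_0}Xf\,\mathrm d\xi-\frac{\mu_4\varepsilon^5}{6\pi}\int_{\Gamma_0}\Big[f\,X(2\kappa-3c)+\Big(2\kappa+\frac{11}8c\Big)Xf\Big]\mathrm d\xi .$$

**Lemma 5.** *As $\varepsilon\to0$,*

$$\int_0^\infty\langle u,y\rangle\,\mathrm dt=\mathcal E_\varepsilon(g^2)+O\big(\varepsilon^{11/2}|b|_*^2\big).$$

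*Proof.* By Plancherel's theorem and (10), the left-hand side equals $-\frac1{2\pi}\int_{\mathbb R}\mathcal P_\varepsilon\{w,\hat u\}\,\mathrm d\omega$. The range $|\omega|\le1$ contributes $O(\varepsilon^9)$. By Lemma 4,

$$\{w,\hat u\}-p^{-3}\{\Psi,\Phi\}\in\mathcal S_\infty^{13/2},$$

and by (12) and (13) this difference contributes $O(\varepsilon^{11/2})$.

Opposite frequencies give conjugate values. With $\omega=\tau^2$ and $k=\tau e^{\mathrm i\pi/4}$, we thus have

$$\int_{|\omega|\ge1}p^{-3}\{\Psi,\Phi\}\,\mathrm d\omega=-4\operatorname{Im}\int_1^\infty\tau^{-5}\{\Psi,\Phi\}\,\mathrm d\tau. \tag{14}$$

The bracket is a finite sum of terms $\phi(\xi,\rho)\tau^ie^{-\gamma\tau\rho}$, with $\phi$ smooth, $i\in\{-1,0,1\}$, and $\gamma=0$ or $\operatorname{Re}\gamma>0$. The series of the exponential integral [1, 5.1.12] states that, for $m\ge1$ and $\operatorname{Re}z>0$,

$$\int_1^\infty\tau^{-m-1}e^{-z\tau}\,\mathrm d\tau=-\frac{(-z)^m}{m!}\log z+\text{an entire function of }z .$$

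Hence (14) is the sum of a function that is smooth up to $\rho=0$ and of $4\Theta\log\rho$. Here $\Theta$ is the imaginary part of the coefficient of $\tau^4$ in the Laurent series of $\{\Psi,\Phi\}$. The smooth function contributes $O(\varepsilon^9)$.

To compute $\Theta$, expand in the monomials $\bar k^mk^{4-m}$. Only $-1\le m\le4$ occurs. The imaginary part of such a monomial is $\tau^4$ for $m=1$, is $-\tau^4$ for $m=-1,3$, and vanishes for even $m$. The terms of $\Psi$ with $m=1,3,-1$ are

$$\bar k\Big(-\frac{\tilde g\rho}2+\frac{cg\rho^2}4\Big),\qquad\bar k^3\Big(-\frac{\tilde g\rho^3}{12}+\frac{cg\rho^4}{48}\Big),\qquad\frac{cg}{2\bar k}\big(1-e^{-k\rho}\big).$$

Also $\Phi=(b-\tilde g)+\tilde g(1-e^{-k\rho})$, where $b-\tilde g$ vanishes at $\rho=0$. Set $I_m=\{cg\rho^m,\tilde g\rho^{5-m}\}$. The three terms give, in the same order,

$$\Theta=\Big(-\frac{\{\tilde g\rho,\tilde g\rho^3\}}{12}+\frac{I_2}{24}\Big)+\Big(\frac{\{\tilde g\rho^3,\tilde g\rho\}}{12}-\frac{I_4}{48}\Big)+\frac12\sum_{m=1}^4\frac{I_m}{m!\,(5-m)!}+O(\rho^5).$$

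From the definition of the bracket,

$$\begin{aligned}\{\tilde g\rho^3,\tilde g\rho\}&=\rho^3X(\tilde g^2)=\rho^3X(g^2)+\rho^4X(\beta g^2)+O(\rho^5),\\ I_m&=\rho^4\big[(m-\tfrac52)\,c\,X(g^2)-(5-m)g^2Xc\big]+O(\rho^5).\end{aligned}$$

The terms $I_m$ in $\Theta$ add up to

$$\frac{I_1}{48}+\frac{I_2}{12}+\frac{I_3}{24}=-\rho^4\Big[\frac5{96}c\,X(g^2)+\frac5{12}g^2Xc\Big]+O(\rho^5).$$

Since $\beta=\kappa+c$, we conclude that

$$\Theta=\frac{\rho^3}6X(g^2)+\frac{\rho^4}{12}\Big[g^2X(2\kappa-3c)+\Big(2\kappa+\frac{11}8c\Big)X(g^2)\Big]+O(\rho^5).$$

Finally, $\int\psi(\rho/\varepsilon)\rho^m\log\rho\,\mathrm d\rho=\mu_m\varepsilon^{m+1}$ for $m=3,4$. Therefore

$$-\tfrac2\pi\mathcal P_\varepsilon(\Theta\log\rho)=\mathcal E_\varepsilon(g^2)+O(\varepsilon^6|\log\varepsilon|).$$

All error terms carry the factor $|b|_*^2$. □

### 4.2 Sensitivity of the filter error

Define $\zeta(t):=\int_0^\infty S(\sigma)^*y(t+\sigma)\,\mathrm d\sigma$ for $t\in\mathbb R$. Then

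$$-\dot\zeta+A^*\zeta=y,\qquad\langle b,\zeta(0)\rangle=\int_0^\infty\langle u,y\rangle\,\mathrm dt. \tag{15}$$

The next lemma bounds $\zeta$ and $y$ in the norms dual to those of (6).

**Lemma 6.** *For small $\varepsilon$ the following hold.*

(i) $|\zeta|_{L^2(\mathbb R;V^*)}\le C\varepsilon^{11/2}|\log\varepsilon|^{1/2}|b|_*$.

(ii) *The functions $\varepsilon^{-5}\langle K_i,y(\cdot)\rangle$ are bounded by $C|b|_*$ in $H^{-1}(\mathbb R)$, and they converge weakly to zero in that space as $\varepsilon\to0$.*

*Proof.* We may take $|b|_*=1$.

(i) For $f\in V$, the function $\phi=p(p+A)^{-1}f-f\in V$ solves $(p+A)\phi=-Af$. By (11), applied to $\phi$ for $|\omega|\ge1$ and directly otherwise,

$$|(p+A)^{-1}f|_V\le C\delta^2|f|_V .$$

The same holds for $A^*$. Let $|f|_V=1$, $f_1=(-p+A)^{-1}f$ and $f_2=(p+A^*)^{-1}f_1$. Then

$$\langle f,\hat\zeta\rangle=-\langle f_2,\mathbf z_\varepsilon\cdot\nabla\hat u\rangle,\qquad|f_1|_V\le C\delta^2,\qquad|f_2|_V\le C\delta^4 .$$

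Apply local elliptic regularity to $Af_1=f+pf_1$ and $A^*f_2=f_1-pf_2$. On compact subsets of $\mathcal C$ it gives, successively, $|f_1|_{H^3}\le C$, $|f_2|_{H^3}\le C\delta^2$ and $|f_2|_{H^5}\le C$. On the strip $N_\varepsilon=\operatorname{supp}X\times(0,2\varepsilon)$, interpolation and Poincaré's inequality yield

$$|\partial_\rho^if_2|_{L^2(N_\varepsilon)}\le C\delta^{5-i}\quad(1\le i\le5),\qquad|f_2|_{L^2(N_\varepsilon)}\le C\varepsilon\delta^4. \tag{16}$$

With $\psi_1(\rho)=\rho\psi'(\rho)$, formula (9) reads

$$D\,\mathbf z_\varepsilon\cdot\nabla\hat u=\psi(\rho/\varepsilon)\,(\operatorname{div}_\Gamma X)\partial_\rho\hat u-\psi_1(\rho/\varepsilon)\,\rho^{-1}X\hat u .$$

Both $\partial_\rho\hat u$ and $\rho^{-1}X\hat u=\int_0^1(X\partial_\rho\hat u)(\xi,\theta\rho)\,\mathrm d\theta$ belong to $\mathcal S^1_\infty$. The moments of $\psi_1$ up to order seven also vanish.

For $\delta\le\varepsilon$ we use (16) and the Cauchy–Schwarz inequality. For $\delta\ge\varepsilon$ we first integrate by parts five times in $\rho$. The result is

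$$|\hat\zeta(\omega)|_{V^*}\le C\begin{cases}\varepsilon^{3/2}\delta^5,&\delta\le\varepsilon,\\ \varepsilon^{11/2}\delta,&\delta\ge\varepsilon.\end{cases}$$

Squaring and integrating in $\omega$ proves (i).

(ii) We have $\langle K_i,\hat y\rangle=-\mathcal P_\varepsilon\{(p+A^*)^{-1}K_i,\hat u\}$, and the bracket lies in $\mathcal S^3_\infty$. By (12) and (13),

$$|\langle K_i,y\rangle|^2_{H^{-m}(\mathbb R)}\le C\varepsilon^2\int_{\mathbb R}\delta^{6+4m}\min(1,\varepsilon/\delta)^{16}\,\mathrm d\omega\le C\varepsilon^{6+4m}\qquad(m=1,2).$$

Thus $\varepsilon^{-5}\langle K_i,y\rangle$ is bounded in $H^{-1}$ and tends to zero in $H^{-2}$. □

**Proposition 7.** *Let Assumption 1 hold and let $\alpha=1$. Then*

$$L(\mathbf z_\varepsilon)=2T\,\mathcal E_\varepsilon(q)+o(\varepsilon^5)\qquad\text{as }\varepsilon\to0 .$$

*Proof.* We integrate by parts in time, first with the second equation of (4), and then with the first one and (15):

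$$\begin{aligned}-\int_0^{T-s}\langle\varphi_s,\mathbf z_\varepsilon\cdot\nabla u\rangle\,\mathrm dt&=\int_0^{T-s}\Big\langle e_s-\sum_ia_{i,s}K_i,\,y\Big\rangle\mathrm dt\\&=\langle b,\zeta(0)\rangle-\langle e_s(T-s),\zeta(T-s)\rangle\\&\quad-\int_0^{T-s}\langle\Sigma(s+t)Ge_s,\zeta\rangle\,\mathrm dt-\sum_i\int_0^{T-s}a_{i,s}\langle K_i,y\rangle\,\mathrm dt .\end{aligned}$$

By (5), we obtain $L(\mathbf z_\varepsilon)$ by multiplying by two, integrating in $s$ and summing over $b=b_j$.

The first term gives $2T\mathcal E_\varepsilon(q)+O(\varepsilon^{11/2})$, by Lemma 5. The second and third give $O(\varepsilon^{11/2}|\log\varepsilon|^{1/2})$, by (6), Lemma 6(i) and the Cauchy–Schwarz inequality.

In the fourth term, $a_{i,s}(T-s)=0$. Extend $a_{i,s}$ by zero to the right and then evenly to $t<0$. The extension does not depend on $\varepsilon$ and is bounded by $C|b|$ in $H^1(\mathbb R)$. Since $y=0$ for $t<0$, the integral can be taken over $\mathbb R$. By Lemma 6(ii), it is $o(\varepsilon^5)$ for each $(s,j)$ and is bounded by $C\varepsilon^5|b_j|_*^2$. Dominated convergence finishes the proof. □

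We return to general $\alpha>0$ and state the main result.

**Theorem 8.** *Let Assumption 1 hold, and let $T>0$ and $n\ge0$ be arbitrary. Suppose that $L(\mathbf z)=0$ for all divergence free $\mathbf z\in C_c^\infty(\Omega)^\ell$ supported in some neighbourhood of $\Gamma$, as is the case for a perfectly robust network. Then both*

$$q\qquad\text{and}\qquad2\alpha\kappa+3\,\mathbf v\cdot\mathbf n$$

*are constant on $\Gamma$.*

*Proof.* Rescale to $\alpha=1$, so that $c=-\mathbf v\cdot\mathbf n/\alpha$ in terms of the original flow. The coefficient of $\varepsilon^4$ in Proposition 7 gives $\int Xq\,\mathrm d\xi=0$ for every patch and every $X$. As $\Gamma$ is connected, $q$ is constant, and it is positive by Assumption 1(b). The coefficient of $\varepsilon^5$ now gives $\int X(2\kappa-3c)\,\mathrm d\xi=0$ for every $X$. □

In particular, if (1) fails, the filter error can be both increased and decreased by arbitrarily small smooth changes of the flow near $\Gamma$.

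Assumption 1(b) cannot be dropped. In any smooth domain with Dirichlet boundary, take $\mathbf v=0$ and $Q=G=\phi_1\otimes\phi_1$, with $\phi_1$ the first eigenfunction. Then $\mathbf F$ is a multiple of $\nabla(\phi_1^2)$, and $L=0$.

**Remark 9.** Theorem 8 also holds for the algebraic equation $A\Sigma+\Sigma A^*+\Sigma G\Sigma=Q$, with $L(\mathbf z)$ the trace of the solution to its linearization. The semigroup $U$ generated by $-A-\Sigma G$ is exponentially stable [5, Section 6.2], and $\Sigma=\int_0^\infty S(t)QU(t)^*\,\mathrm dt$. Put $e=U(\cdot)b$, $P=\int_0^\infty U^*U\,\mathrm dt$ and $\varphi=Pe$. The computation of Lemma 2 gives $L(\mathbf z)=-2\sum_j\int_0^\infty\langle\varphi,\mathbf z\cdot\nabla u\rangle\,\mathrm dt$, and the first two bounds of (6) hold on $(0,\infty)$. The proof of Proposition 7, without the terminal term and the integral in $s$, then yields $L(\mathbf z_\varepsilon)=2\mathcal E_\varepsilon(q)+o(\varepsilon^5)$ for $\alpha=1$.

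## 5 The Optimization Problem

The zeros of $J_2$ are the only points where it can fail to be differentiable.

**Lemma 10.** *Let $\hat x_i\mapsto K_i\in L^2(\Omega)$ be real analytic, as in (2). Then $J_2$ is continuous, and it is $C^1$ on $\{J_2>0\}$. If $\mathbf H(\Omega)$ is replaced by a Hilbert space continuously embedded in it, then $J_2$ is real analytic on $\{J_2>0\}$.*

*Proof.* The covariance $\Sigma$ is analytic in $G$, and $U$ is an entire function of $\Sigma G$ by its Dyson series. By (5), the map $\hat x\mapsto\mathbf F_{\hat x}\in L^1(\Omega)^\ell$ is analytic. This gives continuity. In the Hilbert case, $J_2^2$ is a continuous quadratic form in $\mathbf F_{\hat x}$, which proves the last claim.

For $\mathbf H(\Omega)$ we use Danskin's argument. The ball of radius $M$ is sequentially compact in the weak$^*$ topology of $L^\infty$. It is strictly convex, because one summand of the norm is a Hilbert norm. Where $J_2>0$, the maximizer $\mathbf z_{\hat x}$ is therefore unique, and hence weak$^*$ continuous in $\hat x$. The inequalities

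$$\int_\Omega(\mathbf F_{\hat x'}-\mathbf F_{\hat x})\cdot\mathbf z_{\hat x}\le J_2(\hat x')-J_2(\hat x)\le\int_\Omega(\mathbf F_{\hat x'}-\mathbf F_{\hat x})\cdot\mathbf z_{\hat x'}$$

show that $J_2$ has the continuous derivative $\int_\Omega\partial_{\hat x}\mathbf F_{\hat x}\cdot\mathbf z_{\hat x}$. □

### 5.1 Ventilated rooms

**Theorem 11.** *Let $\mathbf v\in H(\Omega)$ be a weak solution of the stationary Navier–Stokes system of [10], and let the noise and the sensors be given by (2). Suppose that the inlet contains a flat, connected, relatively open piece on which the inflow $\mathbf v_{\rm in}$ is smooth and $\mathbf v_{\rm in}\cdot\mathbf n$ is not constant. Then, for all $T>0$ and $n\ge1$, the functional $J_2$ is positive and continuously differentiable on $(\mathbb R^\ell)^n$. In particular, the objective of Problem $(\mathbb P)$ is $C^1$.*

*Proof.* In dimensions two and three, an $H^1$ solution of the unforced stationary Navier–Stokes equations is smooth up to every smooth open boundary portion that carries smooth Dirichlet data [7, Section IX.5]. So Assumption 1 holds on the given piece. There $\kappa=0$ and (1) fails. Theorem 8 gives $J_2>0$, and Lemma 10 applies. The functional $J_1$ is analytic, since $\Sigma$ is. □

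By the same proof, $J_2$ is positive and real analytic if the perturbations are taken from $H(\Omega)\cap H^2(\Omega)^\ell$ with the $H^2$ norm.

### 5.2 Closed containers

**Theorem 12.** *Let $\partial\Omega=\partial\Omega_D$ be smooth and connected, and let $\mathbf v\cdot\mathbf n=0$ on $\partial\Omega$.*

(i) *If Assumption 1 holds with $\Gamma=\partial\Omega$ and the network is perfectly robust, then $\Omega$ is a ball.*

(ii) *Let $\mathbf v=0$, let the data be given by (2), and let $T>0$ and $n\ge1$. Then $J_2(\hat x)=0$ if and only if $\Omega$ is a ball and every $\hat x_i$ is its centre.*

(iii) *In the setting of (ii), let $\Omega$ be a ball, $n=1$ and $T$ sufficiently small. Then $J_2$ is not differentiable at the centre.*

*Proof.* (i) By Theorem 8, $\kappa$ is constant. A compact connected embedded hypersurface of constant mean curvature is a sphere, by Alexandrov's theorem [2]. For $\ell=2$ this is elementary.

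(ii) By (i) we may assume that $\Omega=\{|x|<R\}$. In the rest of the proof, $\rho=|x|$. The function $u(t)=S(t)1$ is radial. By (7), the range of $\Sigma(t)$ consists of radial functions, so $e_s$ is radial too. Solving the second equation of (4) and inserting the result in (5), we get

$$\mathbf F=\big(f_0(\rho)+2\,\Xi(x)\big)\frac x\rho,\qquad\Xi(x):=\sum_i\int_0^T\mathcal A_i(\sigma,\rho)\,(S(\sigma)K_i)(x)\,\mathrm d\sigma .$$

Here $f_0$ is radial, and

$$\mathcal A_i(\sigma,\rho):=\int_0^{T-\sigma}a_i(t+\sigma)\,\partial_\rho u(t,\rho)\,\mathrm dt,\qquad a_i(t):=\int_0^{T-t}a_{i,s}(t)\,\mathrm ds .$$

For $\rho<R$, the function $\mathcal A_i$ is continuous, also after extension by zero to $\sigma>T$.

A field $f\,x/\rho$ with $f\in L^1(\Omega)$ annihilates $\mathbf H(\Omega)$ if and only if $f$ is radial. Sufficiency holds because a divergence free field has zero flux through each sphere. For necessity, test with $(\partial_l\phi)\mathbf e_m-(\partial_m\phi)\mathbf e_l$, $\phi\in C_c^\infty(\Omega)$, to see that all angular derivatives of $f$ vanish. Thus $J_2=0$ exactly when $\Xi$ is radial. This is the case if all $\hat x_i=0$.

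Conversely, let $\Xi$ be radial. Write $\hat x_i=\rho_i\theta_i$ with $|\theta_i|=1$, and suppose that $\rho_1=\max_i\rho_i>0$. We use the classical expansion

$$e^{z\,\theta\cdot\theta'}=\sum_{m\ge0}c_mz^m\,{}_0F_1\big(;m+\tfrac\ell2;\tfrac{z^2}4\big)\,P_m(\theta\cdot\theta'),\qquad c_m>0,$$

where $P_m$ is the Chebyshev polynomial for $\ell=2$ and the Legendre polynomial for $\ell=3$. The hypergeometric factor is $1+O(1/m)$, uniformly for bounded $z$.

For a spherical harmonic $Y$ of degree $m$, one has $S(\sigma)(\rho^m\phi(\rho)Y)=\rho^m(S_m(\sigma)\phi)Y$. Here $S_m$ is the radial Dirichlet heat semigroup of the ball in dimension $\ell+2m$. It preserves positivity, and

$$\int_0^\infty S_m(\sigma)1\,\mathrm d\sigma=\frac{R^2-\rho^2}{2\alpha(\ell+2m)},\qquad\int_0^\infty\sigma S_m(\sigma)1\,\mathrm d\sigma\le\frac{R^2}{2\alpha(\ell+2m)}\int_0^\infty S_m(\sigma)1\,\mathrm d\sigma .$$

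Fix $\rho\in(0,R)$ and put $\phi_0(\rho')=e^{-r\rho'^2}$. Since $\phi_0$ is bounded above and below, the probability measures proportional to $(S_m(\sigma)\phi_0)(\rho)\,\mathrm d\sigma$ have mean $O(1/m)$. They therefore concentrate at $\sigma=0$.

For $m\ge1$, the component of degree $m$ of $\Xi$ vanishes. Evaluating it at $\rho\theta_1$ and normalizing, we obtain

$$\sum_i\big(\mathcal A_i(0,\rho)+o(1)\big)\,e^{-r\rho_i^2}(\rho_i/\rho_1)^mP_m(\theta_1\cdot\theta_i)=0\qquad(m\to\infty).$$

On $[-1,1]$ we have $|P_m|\le1$ and $P_m(1)=1$, while the Cesàro means of $P_m(z)$ tend to zero for $z<1$. After averaging over $m$, only the sensors with $\hat x_i=\hat x_1$ remain, and they share the same $\mathcal A_i$. Hence $\mathcal A_1(0,\rho)=0$ for all $\rho\in(0,R)$.

The radial function $\int_0^Ta_1(t)u(t)\,\mathrm dt\in H_0^1(\Omega)$ thus has zero gradient, and so it vanishes. Pairing it with $K_1$ and using the adjoint of (7) gives

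$$\begin{aligned}0&=\int_0^T\!\!\int_0^t\langle\Sigma(t)K_1,P(t)U(t,s)1\rangle\,\langle K_1,S(t-s)1\rangle\,\mathrm ds\,\mathrm dt\\&=\int_0^T\langle\Sigma(t)K_1,P(t)\Sigma(t)K_1\rangle\,\mathrm dt .\end{aligned}$$

But $\langle f,P(t)f\rangle>0$ for $f\ne0$ and $t<T$, and $\Sigma(t)K_1=t\langle K_1,1\rangle1+o(t)$ is nonzero for small $t>0$. This contradiction proves (ii).

(iii) Put the sensor at the centre. As $T\to0$, uniformly in $s$ and $t$ and in the norm of $L^2(\Omega)$,

$$\Sigma(s+t)K_1=(s+t)\big(\langle K_1,1\rangle1+o(1)\big),\qquad\varphi_s(t)=(T-s-t)\big(1+o(1)\big).$$

So $a_1>0$ on $(0,T)$ when $T$ is small. Since $\partial_\rho u<0$ by the maximum principle, $\mathcal A_1<0$ for $\sigma<T$ and $0<\rho<R$.

Now move the sensor to $\eta\mathbf e_1$. The kernel changes by $2r\eta x_1\phi_0+O(\eta^2)$, and $\mathcal A_1$ depends continuously on $\eta$. Modulo radial functions,

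$$\Xi=2r\eta\,x_1\int_0^T\mathcal A_1(\sigma,\rho)\,(S_1(\sigma)\phi_0)(\rho)\,\mathrm d\sigma+o(\eta)\qquad\text{in }L^1(\Omega),$$

with $\mathcal A_1$ evaluated at $\eta=0$. The integral is negative, so the leading term is not radial. For some fixed $\mathbf z$, the quotient $L(\mathbf z)/\eta$ therefore has a nonzero limit. It follows that $J_2(\eta\mathbf e_1)\ge C^{-1}|\eta|$ for small $\eta$, while $J_2(0)=0$. □

## 6 Conclusion and future work

For zero initial covariance and under Assumption 1, the leading response of the filter error to the boundary perturbations (9) does not depend on the sensors. Perfect robustness therefore requires the boundary relation (1). This excludes it in rooms with a flat inlet and a non-uniform inflow, where the robust objective for Gaussian sensors is consequently $C^1$. Among closed containers with smooth connected Dirichlet boundary, it is possible only in the ball.

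Three questions remain open. The first concerns potential perturbations, which cannot be localized as in (9). The second concerns a nonzero initial covariance, for which the bounds (6) may fail. The third is whether (1) is also sufficient in the following sense: given a domain and a normal velocity satisfying (1), can the interior flow and the sensors be chosen so that $J_2=0$?

## References

[1] M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

[2] A. D. Alexandrov. A characteristic property of spheres. *Ann. Mat. Pura Appl.*, 58:303–315, 1962.

[3] A. Bensoussan. Optimization of sensors' location in a distributed filtering problem. In *Stability of Stochastic Dynamical Systems*, pages 62–84. Springer, 1972.

[4] J. A. Burns and C. N. Rautenberg. The infinite-dimensional optimal filtering problem with mobile and stationary sensor networks. *Numer. Funct. Anal. Optim.*, 36(2):181–224, 2015.

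[5] R. F. Curtain and H. Zwart. *An Introduction to Infinite-Dimensional Linear Systems Theory*. Springer, 1995.

[6] L. de Simon. Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine. *Rend. Sem. Mat. Univ. Padova*, 34:205–223, 1964.

[7] G. P. Galdi. *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*. Springer, second edition, 2011.

[8] J. S. Gibson. The Riccati integral equations for optimal control problems on Hilbert spaces. *SIAM J. Control Optim.*, 17(4):537–565, 1979.

[9] T. Guo and P. V. Gordon. On shifting the thermal explosion threshold by incompressible flow. arXiv:2606.07307, 2026.

[10] M. Hintermüller, C. N. Rautenberg, M. Mohammadi, and M. Kanitsar. Optimal sensor placement: A robust approach. WIAS Preprint No. 2287, Berlin, 2016.

[11] G. Iyer, A. Novikov, L. Ryzhik, and A. Zlatoš. Exit times of diffusions with incompressible drift. *SIAM J. Math. Anal.*, 42(6):2484–2498, 2010.

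[12] K. Koval, A. Alexanderian, and G. Stadler. Optimal experimental design under irreducible uncertainty for linear inverse problems governed by PDEs. arXiv:1912.08915, 2019.

[13] R. Magnanini and S. Sakaguchi. Matzoh ball soup: Heat conductors with a stationary isothermic surface. *Ann. of Math.*, 156(3):931–946, 2002.

[14] A. Savo. Heat flow, heat content and the isoparametric property. arXiv:1406.2835, 2014.

[15] H. Sharma, U. Vaidya, and B. Ganapathysubramanian. A transfer operator methodology for optimal sensor placement accounting for uncertainty. arXiv:1812.10541, 2018.
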